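# Competing with the Best Constraint Roll-out in Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rolling out the constraints of an approximate linear program (ALP) removes the error caused by virtual loops. A full roll-out costs exponentially much in its depth, and it is not known in advance which constraints and branches matter. We show that this knowledge can be replaced by a quasi-polynomial amount of simulation, even when transitions have arbitrarily many outcomes. Our tool is a *clipped roll-out*, which obtains a valid bound on the optimal value from a single trajectory. Nesting it logarithmically many times matches every roll-out of a given size. Conversely, any simulation test that verifies a bound on a lookahead tree implies that a small roll-out exists, even if the test was designed for that tree. One algorithm therefore competes with all tests on every instance, a quasi-polynomial counterpart of the optimal efficiency of A\*. We use it to match the best selection of expanded constraints in an ALP.

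## 1. Introduction

Approximate linear programming computes an upper bound on the optimal value function of a Markov decision process (MDP) within the span of a given basis. If the basis has representational error $\epsilon$ and the discount factor is $\gamma$, the solution has error at most $2\epsilon/(1-\gamma)$ (de Farias & Van Roy, 2003). The guarantees for later variants retain a factor of this order (Desai et al., 2012; Shariff & Szepesvári, 2020).

Petrik and Zilberstein (2009) called the excess the *transitional error* and proposed to reduce it by replacing selected constraints with multi-step ones. In their experiments, a few expansions chosen by dual values were enough to help. Their work leaves a basic question unanswered. If some inexpensive set of expansions repairs the ALP, can an algorithm that does not know it do as well at a comparable cost?

For deterministic search with a consistent heuristic the answer is classical: apart from ties, A\* expands only nodes that every correct algorithm must expand (Dechter & Pearl, 1985). We know of no comparable result for sampled stochastic lookahead.

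- Explicit search enumerates successor states (Hansen & Zilberstein, 2001; Buşoniu & Munos, 2012).
- Sparse sampling is exponential in the depth on every instance (Kearns et al., 2002).
- Adaptive planners have bounds in terms of gaps or near-optimality exponents (Grill et al., 2016; Jonsson et al., 2020). These bounds do not compare them with the best algorithm for a given instance.
- Methods for optimal stopping and convex problems avoid exponential dependence on the depth, but their bounds are exponential in a power of the inverse accuracy (Chen & Goldberg, 2018; Cetin et al., 2025; Zhang & Jaillet, 2025).

In this paper we answer the question up to a logarithmic factor in the exponent. Suppose that *some* sound test verifies a bound on a lookahead tree of depth $t$ using $N$ simulator calls. Our algorithm establishes the same bound to accuracy $\delta$ using

$$\big(t(N+1)/\delta\big)^{O(\log(t|\mathcal A|/\delta))}$$

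calls, where $\mathcal A$ is the action set. It needs no assumption on gaps, mixing, or the number of successors.

We first define roll-outs and their size. We then introduce clipped roll-outs and prove the result above. Next, we give an ALP algorithm that competes with every choice of expanded constraints and of the trees along which they are expanded. Finally, we derive consequences for the transitional error and for policies.

## 2. Framework

In this section we define expanded constraints and the measure of their cost. We also show why expansions in stochastic problems must range over policies.

The MDP has a finite state set $\mathcal S$, a finite action set with $|\mathcal A|\ge2$, transition probabilities $P$, and rewards $r$. We write $H=1/(1-\gamma)$ and $[z]_+=\max\{z,0\}$. The optimal value and action-value functions are $v^*$ and $q^*$. The basis matrix $M$ has rows $\phi(s)$, and $\mathbf 1\in\operatorname{span}(M)$. The *slack* of a function $v$ is

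$$g_v(s,a)=v(s)-r(s,a)-\gamma\sum_{s'}P(s'\mid s,a)\,v(s').$$

The ALP minimizes $c^{\mathsf T}v$, for a distribution $c$, subject to $g_v\ge0$ and $v=Mx$.

A *cost tree* of depth $t$ is a finite rooted tree with at most $t$ actions on each path. At an inner node $h$, each action $a$ has a cost $g(h,a)$ and leads to a random child. Different actions have different children. A *simulator call* takes a node already in hand and an action, and returns the cost and an independently drawn child.

We write $P_af(h)$ for the mean of $f$ at that child, and $p(h)$ for the product of the transition probabilities from the root to $h$. The least expected total cost of a policy is $f^*$.

**Definition 1.** A *roll-out* is a set $E$ of inner nodes that contains the root and the ancestors of all its members. Its *value* $\operatorname{val}(E)$ is the minimum over policies of the expected cost paid at nodes of $E$. Its *size* is

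$$\|E\|=\sum_{h\in E}p(h).$$

The size is the expected number of nodes of $E$ in a trajectory tree, in which one child is drawn for each action (Kearns et al., 1999). It counts branching due to decisions and averages over branching due to chance. For example, the entire tree of an optimal stopping problem has size at most $t$, however many nodes it contains.

The *slack tree* of $v$ at a state $s$ has as nodes the histories that start in $s$. The cost at depth $i$ is $\gamma^ig_v(s_i,a_i)$. If $\sigma$ is the time at which the history leaves $E$, telescoping gives

$$\operatorname{val}(E)=v(s)-\max_\pi\mathbf E_\pi\Big[\sum_{i<\sigma}\gamma^ir(s_i,a_i)+\gamma^\sigma v(s_\sigma)\Big]. \tag{2.1}$$

The *expanded constraint* is $\operatorname{val}(E)\ge0$. The *trivial* roll-out, which contains only the root, gives the original constraints at $s$. Other roll-outs may follow different branches to different depths, as in latticed $k$-induction (Batz et al., 2021).

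Petrik and Zilberstein maximize over fixed action sequences, which is not enough when transitions are random. Let the state be a fair coin that is tossed again at every step, with reward 1 for naming its current face. Then $v^*=1/(1-\gamma)$. The two-step constraints over action sequences admit the smaller constant $(1+\gamma/2)/(1-\gamma^2)$. The maximum in Eq. (2.1) must therefore range over policies, and this is what makes it hard to estimate.

## 3. Clipped Roll-outs

In this section we treat a single tree. Except where stated otherwise, we call a tree *normalized*, and assume it is, when its costs are nonnegative and sum to at most 1 on every path.

After scaling, this covers the slack trees of any feasible solution of the ALP. It also covers a $t$-step constraint for a function with $g_v\ge-\eta$, because adding $\eta$ to every slack changes the cost of all $t$-step paths equally. A lower bound on $f^*$ is an upper bound on the return.

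### 3.1. Estimating the Bound

We define randomized routines $Z_0,\dots,Z_\kappa$ by $Z_0=0$ and

$$Z_k(h)=Z_{k-1}(h)+X_k(h),$$

where $X_k$ is given by Algorithm 1 and uses a sample size $n$. Every invocation uses fresh randomness.

**Algorithm 1: Clipped roll-out $X_k(h)$**

1. If $h$ is a leaf, return 0.
2. For each action $a$, draw children $h_1,\dots,h_n$ and set
$$\hat\rho(a)=\Big[\frac1n\sum_{i=1}^n\big(g(h,a)+Z_{k-1}(h_i)-Z_{k-1}(h)\big)\Big]_+ .$$
3. Let $a_1$ and $a_2$ be distinct actions with the smallest and second smallest $\hat\rho$.
4. Draw a new child $h'$ of $(h,a_1)$.
5. Return $\min\{1,\ \hat\rho(a_2),\ \hat\rho(a_1)+X_k(h')\}$.

The routine follows the greedy action along one trajectory and clips the accumulated cost at the cheapest deviation. A pathwise minimum of this kind is the dual bound for optimal stopping (Rogers, 2002; Haugh & Kogan, 2004), which is an information relaxation (Brown et al., 2010). Chen and Glasserman (2007) and Chen and Goldberg (2018) iterate such bounds for a given stopping problem. Here stopping means leaving the greedy policy, so each iteration constructs its own stopping problem from a general tree.

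We analyze the exact means of the noisy routines. Define

$$f_k(h)=\mathbf E\,Z_k(h),\qquad \rho_k(h,a)=g(h,a)+P_af_k(h)-f_k(h),\qquad \xi=\kappa/\sqrt n .$$

Each $f_k$ is nonnegative and vanishes at leaves. The summands in line 2 are independent, have mean $\rho_{k-1}(h,a)$, and lie in an interval of length $2\kappa$. Their average has mean absolute error at most $\xi$, so

$$\mathbf E\,\hat\rho(a)\le[\rho_{k-1}(h,a)]_++\xi,\qquad \mathbf E\,[\rho_{k-1}(h,a)-\hat\rho(a)]_+\le\xi. \tag{3.1}$$

For any nonanticipating choice of actions from $h=h_0$ and any stopping time $\sigma$, telescoping gives

$$\mathbf E\Big[\sum_{i<\sigma}g(h_i,a_i)+f_k(h_\sigma)\Big]=f_k(h)+\mathbf E\sum_{i<\sigma}\rho_k(h_i,a_i). \tag{3.2}$$

The first lemma shows that $f_k$ is a valid bound and that sampling errors accumulate only additively.

**Lemma 2.** *For $k\le\kappa$, we have $f_k(\mathrm{root})\le f^*+tk\xi$. One run of $Z_k$ makes at most $(3t|\mathcal A|n)^k$ calls.*

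*Proof.* Let $D=f_k-f_{k-1}=\mathbf EX_k\ge0$. For every action $a$, line 5 gives

$$X_k(h)\le\hat\rho(a)+\mathrm I\{a_1=a\}\,X_k(h').$$

By Eq. (3.1), $D(h)\le[\rho_{k-1}(h,a)]_++\xi+P_aD(h)$. Hence

$$\rho_k(h,a)=\rho_{k-1}(h,a)+P_aD(h)-D(h)\ge\min\{\rho_{k-1}(h,a),0\}-\xi.$$

Since $\rho_0=g\ge0$, we get $\rho_k\ge-k\xi$. The first claim follows by applying Eq. (3.2) to an optimal policy.

If $C_k$ is the largest number of calls made by $Z_k$, then

$$C_k\le C_{k-1}+t\big(|\mathcal A|n(1+2C_{k-1})+1\big).$$

Thus $C_k+1\le3t|\mathcal A|n\,(C_{k-1}+1)$. □

### 3.2. Matching an Unknown Roll-out

To show that $f_k$ is large enough, we construct a strategy that costs little more than $f_k$ and leaves every small roll-out.

A *strategy* moves down the tree and may use internal randomness and side simulations. It *splits* when it names two distinct actions and chooses between them by a fresh fair coin. An *$L$-split strategy* may halt only at a leaf or after making $L$ splits. Its expected cost up to halting is denoted $\operatorname{cost}(\cdot)$. The number of splits plays the role that rank plays for decision trees (Ehrenfeucht & Haussler, 1989).

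**Lemma 3.** *In any cost tree, a strategy reaches a node of a roll-out $E$ after $L$ or more splits with probability at most $\|E\|2^{-L}$. In a normalized tree, every $L$-split strategy $\mu$ satisfies*

$$\operatorname{val}(E)\le\operatorname{cost}(\mu)+\|E\|2^{-L}.$$

*Proof.* Set $w=0$ outside $E$, and $w(h)=1+\sum_aP_aw(h)$ on $E$. Then $w(\mathrm{root})=\|E\|$. No action increases $w$ in expectation, and a split at least halves it. Therefore $2^{\#\text{splits}}\,w$ is a nonnegative supermartingale. Since $w\ge1$ on $E$, the first claim follows from the maximal inequality.

For the second claim, continue $\mu$ arbitrarily after it halts. It pays further costs in $E$ only if it halted in $E$, and those costs total at most 1. □

The next lemma is the main step of the analysis.

**Lemma 4.** *For every node $h$, level $k\le\kappa$, and integer $\ell\ge0$, there is an $\ell$-split strategy $\mu(h,k,\ell)$ starting at $h$ whose cost is at most*

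$$f_k(h)+2^\ell(7/8)^k+kt|\mathcal A|\xi.$$

*One run of it makes at most $2(3t|\mathcal A|n)^k+t$ calls.*

*Proof.* We use induction on $k$. If $\ell=0$ or $h$ is a leaf, the strategy halts. Otherwise, if $2^\ell(7/8)^k\ge1$, it plays arbitrarily until a leaf. The bound holds in both cases, and they include $k=0$.

In the remaining case, set

$$\Delta=2^\ell(7/8)^{k-1},\qquad\theta=\Delta/4<1,\qquad\lambda=\mathbf P[X_k(h)>\theta].$$

Since $X_k\ge0$,

$$f_k(h)\ge f_{k-1}(h)+\lambda\theta. \tag{3.3}$$

The strategy first runs $X_k(h)$ as a side simulation. If the result exceeds $\theta$, it continues with $\mu(h,k-1,\ell)$. Otherwise it starts a *walk* with a counter $S=0$. At each inner node, the walk computes $\hat\rho$, $a_1$, and $a_2$ as in Algorithm 1, and applies the first rule that fits:

1. If $S+\hat\rho(a_2)\le\theta$, split between $a_1$ and $a_2$. Continue from the child with $\mu(\cdot,k-1,\ell-1)$.
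2. If $S+\hat\rho(a_1)>\theta$, continue from the current node with $\mu(\cdot,k-1,\ell)$.
3. Otherwise take $a_1$, add $\hat\rho(a_1)$ to $S$, and keep walking.

The walk also ends at a leaf.

*The walk ends by rule 2 with probability at most $\lambda$.* Couple it with a run of $X_k(h)$ that uses the same estimates and children while the walk lasts. Let $S_i$ be the sum of $\hat\rho(a_1)$ over the first $i$ steps of that run, and let $\hat\rho_i$ be its estimates at step $i$. Unwinding line 5 gives

$$X_k(h)=\min\Big\{1,\ S_{\mathrm{leaf}},\ \min_i\big(S_i+\hat\rho_i(a_2)\big)\Big\}.$$

Suppose rule 2 applies at step $j$. The terms with $i<j$ exceed $\theta$ because rule 1 did not apply. The terms with $i\ge j$, and $S_{\mathrm{leaf}}$, are at least $S_{j+1}>\theta$. Hence $X_k(h)>\theta$.

*The cost of the walk.* The estimates $\hat\rho$ of the actions taken in the walk sum to at most $\theta$. By Eq. (3.1), the corresponding values of $\rho_{k-1}$ sum in expectation to at most $\theta+t|\mathcal A|\xi$.

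Now apply Eq. (3.2) at level $k-1$ to the walk, and the induction hypothesis to what follows it. The middle term of the inductive bound is $\Delta$ after rule 2 and $\Delta/2$ after rule 1. Nothing is paid after a leaf. Given that the walk is started, the total expected cost is thus at most

$$f_{k-1}(h)+\theta+\tfrac{1+\lambda}{2}\Delta+kt|\mathcal A|\xi.$$

The walk is started with probability $1-\lambda$. Using Eq. (3.3), the cost of the whole strategy exceeds $f_k(h)+kt|\mathcal A|\xi$ by at most

$$\lambda\Delta+(1-\lambda)\Big(\theta+\frac{1+\lambda}2\Delta\Big)-\lambda\theta=\Big(\frac34+\frac{\lambda(1-\lambda)}2\Big)\Delta\le\frac78\Delta.$$

Finally, each level $j\le k$ contributes at most one side simulation and one walk. Each obeys the bound on the calls of $X_j$ used in Lemma 2. Arbitrary play adds at most $t$ calls. □

The three lemmas combine into the following theorem.

**Theorem 5.** *Let the tree be normalized, and let $L\ge1$ and $\delta,\nu\in(0,1/2]$. There are an $L$-split strategy $\mu$ and an estimate $\hat f$ such that, with probability at least $1-\nu$,*

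$$\operatorname{cost}(\mu)-\delta\le\hat f\le f^*+\delta. \tag{3.4}$$

*Computing $\hat f$, or running $\mu$ once, takes*

$$(t|\mathcal A|/\delta)^{O(L+\log(1/\delta))}\log(1/\nu)$$

*simulator calls. If $2^L\ge W/\delta$, then Eq. (3.4) implies $\hat f\ge\operatorname{val}(E)-2\delta$ for all roll-outs $E$ of size at most $W$.*

*Proof.* A $t$-split strategy halts only at leaves, so we may assume $L\le t$. Set

$$\delta'=\delta/3,\qquad\kappa=\lceil8(L+\ln(1/\delta'))\rceil,\qquad n=\lceil(\kappa^2t|\mathcal A|/\delta')^2\rceil.$$

Then $2^L(7/8)^\kappa\le\delta'$ and $\kappa t|\mathcal A|\xi\le\delta'$. For $\mu=\mu(\mathrm{root},\kappa,L)$, Lemmas 2 and 4 give

$$\operatorname{cost}(\mu)-2\delta'\le f_\kappa(\mathrm{root})\le f^*+\delta'.$$

Let $\hat f$ be the average of $\lceil\kappa^2\ln(2/\nu)/\delta'^2\rceil$ runs of $Z_\kappa(\mathrm{root})\in[0,\kappa]$. Hoeffding's inequality yields Eq. (3.4). Both $\kappa$ and $n$ are polynomial in $t|\mathcal A|/\delta$, which gives the number of calls. The last claim follows from Lemma 3. □

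The algorithm never identifies the roll-out that it matches. That roll-out may have exponentially many nodes and no short description.

### 3.3. Comparison with Arbitrary Tests

We now show that the size of a roll-out also bounds the cost of every other way of verifying a bound.

**Definition 6.** Fix a cost tree $\mathcal T$, with costs of any sign, and a threshold $\tau$. A *test* is a randomized algorithm that makes simulator calls and then accepts or rejects. It *verifies $\tau$ on $\mathcal T$ with $N$ calls* if both of the following hold:

1. On $\mathcal T$, it accepts with probability at least $2/3$ and makes at most $N$ calls in expectation.
2. It accepts with probability at most $1/3$ on every tree that has no roll-out of value at least $\tau$ and is obtained from $\mathcal T$ by setting some costs to zero.

With nonnegative costs, having no such roll-out means $f^*<\tau$. In a slack tree, zeroing a cost amounts to changing the reward after one history. The test may know $\mathcal T$ completely and recognize every node. It may not assume that two histories have the same future, which is the usual restriction on tree search.

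The following argument resembles those for randomized certificate complexity (Aaronson, 2008).

**Proposition 7.** *If a test verifies $\tau$ on a tree of depth $t$ with $N$ calls, then the tree has a roll-out of value at least $\tau$ and size at most $1+4tN$.*

*Proof.* Let $N(h)$ be the expected number of calls made at $h$ and its descendants. Let $E_0$ be the largest roll-out in which every node other than the root satisfies $N(h)\ge p(h)/4$. Each call is counted at no more than $t$ nodes, so $\|E_0\|\le1+4tN$.

Set $F=0$ outside $E_0$. On $E_0$, define by backward induction

$$Q(h)=\min_a\big(g(h,a)+P_aF(h)\big),\qquad F(h)=[Q(h)]_+ .$$

Remove from $E_0$ every non-root node with $Q\le0$, together with its descendants. What remains is a roll-out of value $Q(\mathrm{root})$. It suffices to show that $Q(\mathrm{root})\ge\tau$.

Let $\pi$ be a deterministic policy that takes minimizing actions on $E_0$. Let $Y$ be the set of nodes at which $\pi$ can first leave $E_0$. The events of reaching these nodes are disjoint, so $\sum_{h\in Y}p(h)\le1$. By maximality of $E_0$, and because no calls are made at leaves, $\sum_{h\in Y}N(h)\le1/4$.

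Obtain $\mathcal T'$ by zeroing all costs at and below $Y$, and consider any roll-out of $\mathcal T'$. By backward induction, the expected cost that $\pi$ pays in it from any non-root node $h$ that it reaches is at most $F(h)$. Every roll-out of $\mathcal T'$ therefore has value at most $Q(\mathrm{root})$.

Runs of the test on $\mathcal T$ and $\mathcal T'$ can be coupled to agree until a call is made at or below $Y$. That event has probability at most $1/4$. The test thus accepts $\mathcal T'$ with probability at least $5/12>1/3$, which forces $Q(\mathrm{root})\ge\tau$. □

This gives the main result for a single tree.

**Theorem 8.** *There is one algorithm that, given $\tau$, $\delta$, $\nu$ and a simulator of any normalized tree of depth $t$, has the following properties with probability at least $1-\nu$:*

1. *It accepts only if $f^*\ge\tau-3\delta$.*
2. *If any test verifies $\tau$ on this tree with $N$ calls, it accepts within*
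$$\big(t(N+1)/\delta\big)^{O(\log(t|\mathcal A|/\delta))}\log(1/\nu)$$
*calls. It does not need to know $N$.*

*Proof.* For $L=1,\dots,t$, compute $\hat f$ by Theorem 5 with failure probability $\nu/t$. Accept as soon as $\hat f\ge\tau-2\delta$, and reject if this never happens. The first property follows from Eq. (3.4). By Proposition 7 and Theorem 5, acceptance occurs no later than $L=\min\{t,\lceil\log_2((1+4tN)/\delta)\rceil\}$. □

## 4. Selecting the Expanded Constraints

In this section we return to the ALP, where the weights, the constraints to expand, and their roll-outs are all unknown. Slacks may now be negative. The weights for which good expansions exist also need not form a convex set.

We assume $\|\phi(s)\|_2\le1$ and $|r|\le1$, and restrict $x$ to the Euclidean ball $\mathcal X$ of radius $\hat x\ge1$. The vector $M^{\mathsf T}c$ is given. A simulator call at $(s,a)$ returns a successor and the one-step constraint for $(s,a)$.

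We also assume that the *original* ALP can be separated. Given $x$, a tolerance $\zeta$, and a list $U$ of states, an oracle returns $(s,a)$ with $s\notin U$ and $g_{Mx}(s,a)<-\zeta$, or reports that none exists. In factored MDPs of small induced width, variable elimination combined with $k$-best enumeration provides such an oracle (Guestrin et al., 2003; Lawler, 1972).

**Definition 9.** A vector $x\in\mathcal X$ is *$(K,W)$-certified* if the slack tree of $Mx$ at each state $s$ has a roll-out $E_s$ with $\operatorname{val}(E_s)\ge0$ and $\|E_s\|\le W$, and at most $K$ of these roll-outs are nontrivial. Their depths are finite but otherwise arbitrary.

These are exactly the feasible points of all programs obtained by expanding the constraints of at most $K$ states along roll-outs of size at most $W$.

Fix $\delta\in(0,1/2]$ and set

$$G=2\hat x+2,\quad\zeta=\frac{\delta}{4H},\quad t=\Big\lceil H\ln\frac{8GH}\zeta\Big\rceil,\quad L=\Big\lceil\log_2\frac{8tWGH}\zeta\Big\rceil,\quad\omega=\frac\zeta{2t}.$$

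### 4.1. Checking a Candidate

Suppose that the oracle finds no violation for $x$ outside $U$. Let $\tilde v=Mx+\zeta H\mathbf 1$. Its slack $\tilde g=g_{Mx}+\zeta$ is nonnegative outside $U$, and $|\tilde g|\le G$.

For $j=1,\dots,t$ in turn, and for each $u\in U$, we compute numbers $y_j(u)$ and $z_j(u)$ from a tree $\mathcal T_{u,j}$ of histories starting in $u$. The tree is defined as follows:

- At the root, action $a$ costs $\tilde g(u,a)+G$.
- At depth $0<i<j$ in a state $s\notin U$, action $a$ costs $\gamma^i\tilde g(s,a)$.
- At depth $0<i<j$ in a state $s\in U$, every action costs $\gamma^iz_{j-i}(s)$ and leads to a leaf.
- Nodes at depth $j$ are leaves.

Apply Theorem 5 to the scaled tree, with $L$ splits and with accuracy $\omega$ in the original units. Set

$$y_j(u)=\hat f-G,\qquad z_j(u)=\min\{[y_j(u)]_+,\,2GH\}.$$

All costs are nonnegative and path sums are at most $4GH$, so the theorem applies. We call the check *accurate* if Eq. (3.4) holds in all these applications. The candidate *passes* if $y_t(u)\ge-\zeta$ for all $u\in U$.

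**Lemma 10.** *If $x$ passes an accurate check, then $Mx+3\zeta H\mathbf 1\ge v^*$.*

*Proof.* Let $e=\max_s(v^*(s)-\tilde v(s))$. We may assume $e>0$. The function $D=\tilde v-v^*+e\mathbf 1$ has minimum zero, and the Bellman equation gives

$$D(s)=\min_a\big(\tilde g(s,a)+\gamma P_aD(s)\big)+(1-\gamma)e. \tag{4.1}$$

We claim that $y_j(u)\le D(u)-(1-\gamma)e+j\omega$. By induction and $D\ge0$, we have $z_{j'}\le D+(j-1)\omega$ on $U$ for all $j'<j$. Follow the minimizing actions of Eq. (4.1) in $\mathcal T_{u,j}$. At least one step is taken, so telescoping bounds the expected cost by

$$G+D(u)-(1-\gamma)e+(j-1)\omega.$$

The upper bound in Eq. (3.4) proves the claim.

Outside $U$, Eq. (4.1) gives $D\ge(1-\gamma)e>0$. Hence $D(u)=0$ for some $u\in U$. At that state, $-\zeta\le y_t(u)\le-(1-\gamma)e+\zeta/2$, so $e\le\frac32\zeta H$. □

When a candidate fails, the split strategies supply a violated constraint. The *chained strategy* from $(u,j)$ runs the strategy of $\mathcal T_{u,j}$. When that strategy is about to act in a state $s\in U$ at depth $i>0$, the chained strategy from $(s,j-i)$ takes over.

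For one run from $(u,t)$ with halting time $\sigma\le t$, define the affine function

$$\Lambda(x')=\sum_{i<\sigma}\gamma^ig_{Mx'}(s_i,a_i). \tag{4.2}$$

**Lemma 11.** *Suppose the check is accurate and $y_t(u)<-\zeta$. Let $x^\dagger$ be $(K,W)$-certified, with nontrivial roll-outs on the set $U^\dagger$. Then*

$$\mathbf E\Lambda(x)\le-\zeta/2,\qquad\mathbf E\Lambda(x^\dagger)\ge-\zeta/4-GH\,\mathbf P\big[\text{the run acts in }U^\dagger\setminus U\big].$$

*Proof.* Induction on $j$ with the upper bound in Eq. (3.4) shows that $y_j\le GH+j\omega\le2GH$. Hence $z_j\ge y_j$.

We next show by induction that the chained strategy from $(u,j)$ accumulates expected discounted slack $\tilde g$ at most $y_j(u)+j\omega$. The strategy of $\mathcal T_{u,j}$ always pays the offset $G$. Its remaining cost is at most $y_j(u)+\omega$ by Eq. (3.4). Replacing a payment $\gamma^iz_{j-i}(s)$ by the continuation adds at most $(j-1)\omega$, because $z_{j-i}\ge y_{j-i}$. The first inequality follows from $g_{Mx}\le\tilde g$ and $t\omega=\zeta/2$.

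For the second inequality, continue the run arbitrarily after $\sigma$ and divide it into consecutive blocks. A block that begins in state $s$ ends when the history since its beginning leaves $E_s$. Given the past and the event that a block begins at time $b<\sigma$, its expected discounted slack under $x^\dagger$ is at least $\gamma^b\operatorname{val}(E_s)\ge0$.

The expected slack up to the first block boundary at or after $\sigma$ is therefore nonnegative. That sum equals $\Lambda(x^\dagger)$ unless $\sigma$ is strictly inside a block, in which case they differ by at most $\gamma^\sigma GH$. Such a block began at a time $b<\sigma$ in a state of $U^\dagger$. There are three cases.

- *$\sigma=t$.* The contribution is at most $\gamma^tGH\le\zeta/8$.
- *$\sigma<t$ and $s_b\in U$.* The last link of the chain started at time $b$ or later and made $L$ splits, yet the run is still in $E_{s_b}$. By Lemma 3, this has probability at most $W2^{-L}$ for each $b$. The contribution is at most $tW2^{-L}GH\le\zeta/8$.
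- *$\sigma<t$ and $s_b\notin U$.* The run acted in $U^\dagger\setminus U$, which gives the last term. □

### 4.2. The Algorithm

By Lemma 11, a generated constraint can mislead only through runs that meet a state of $U^\dagger$ that is not yet listed. Listing every state in which a run acts limits this to $K$ occasions. We can then use a switching subgradient method (Polyak, 1967), with

$$J=\Big\lceil\frac{64GHK}{\zeta}+\Big(\frac{128\hat xH}{\zeta}\Big)^2\Big\rceil,\qquad\alpha=\frac{\hat x}{2H\sqrt J},\qquad\nu=\frac1{8J^2t^2}.$$

**Algorithm 2: Adaptive constraint expansion**

Start with $x=0$ and $U=\emptyset$. Repeat steps 1–4 for $J$ iterations.

1. If the oracle returns $(s,a)$, set $\Lambda(x')=g_{Mx'}(s,a)$, add $s$ to $U$, and go to step 4.
2. Check $x$. If $y_t(u)<-\zeta$ for some $u$, run the chained strategy from $(u,t)$ once. Define $\Lambda$ by Eq. (4.2), add $s_0,\dots,s_{\sigma-1}$ to $U$, and go to step 4.
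3. Record $x$ and set $\Lambda(x')=-c^{\mathsf T}Mx'$.
4. Replace $x$ by the projection of $x+\alpha\nabla\Lambda$ onto $\mathcal X$.

Return $v=Mx+3\zeta H\mathbf 1$ for the recorded $x$ with the least objective value.

**Theorem 12.** *Let $x^\dagger$ be any $(K,W)$-certified vector, and let $B=|\mathcal A|\hat xH/\delta$. With probability at least $3/4$, Algorithm 2 returns $v\in\operatorname{span}(M)$ such that*

$$v\ge v^*\qquad\text{and}\qquad c^{\mathsf T}v\le c^{\mathsf T}Mx^\dagger+\delta.$$

*It makes $(K+1)B^{O(1)}$ oracle calls and*

$$(K+1)^2\log(K+2)\,(WB)^{O(\log B)}$$

*simulator calls.*

*Proof.* Since $|U|\le Jt$, Theorem 5 is applied at most $J^2t^2$ times. All checks are therefore accurate with probability at least $7/8$. Each application has depth $B^{O(1)}$, relative accuracy $B^{-O(1)}$, and $L=O(\log(WB))$. This gives the bounds on the calls.

Call an iteration *final* if its check is inaccurate, or if it records an $x$ with $c^{\mathsf T}Mx\le c^{\mathsf T}Mx^\dagger+\zeta$. Let $J'\le J$ be the number of iterations before the first final one. Let $I_i$ indicate that iteration $i$ adds a new state of $U^\dagger$ to $U$, so that $\sum_iI_i\le K$.

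Whether $i\le J'$ is determined before the run of iteration $i$ is drawn. Conditionally on everything up to that point, if $i\le J'$ then

$$\mathbf E\big[\Lambda_i(x^\dagger)-\Lambda_i(x_i)\big]\ge\zeta/4-GH\,\mathbf E[I_i]. \tag{4.3}$$

In step 1, this holds because $g_{Mx^\dagger}(s,a)\ge0$ unless $s\in U^\dagger$, and $g_{Mx^\dagger}\ge-G$ always. In step 2 it is Lemma 11. In step 3 it holds because the iteration is not final.

All gradients have norm at most $2H$, so

$$\|x_{i+1}-x^\dagger\|^2\le\|x_i-x^\dagger\|^2-2\alpha\big(\Lambda_i(x^\dagger)-\Lambda_i(x_i)\big)+4\alpha^2H^2.$$

Summing over $i\le J'$ gives $\sum_{i\le J'}(\Lambda_i(x^\dagger)-\Lambda_i(x_i))\le2\hat xH\sqrt J$. Together with Eq. (4.3),

$$\tfrac\zeta4\,\mathbf E J'\le GHK+2\hat xH\sqrt J\le\tfrac{\zeta}{32}J.$$

Hence $\mathbf P[J'=J]\le1/8$. With probability at least $3/4$, all checks are accurate and some iteration records an $x$ whose objective exceeds that of $x^\dagger$ by at most $\zeta$. Lemma 10 and $\zeta+3\zeta H\le\delta$ complete the proof. □

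The bounds do not depend on the number of states, the number of successors, or the depths of the competing roll-outs. By Proposition 7, the competing method need not use roll-outs at all. If it verifies each of $K$ expanded constraints of depth $t'$ by some test with $N$ calls, then Theorem 12 applies with $W=1+4t'N$.

## 5. Consequences

We first return to the transitional error. For $\epsilon>0$, let the *near-optimal roll-out* at a state consist of the histories whose depth $j$ and actions satisfy

$$\gamma^j>1/2\qquad\text{and}\qquad\sum_{i<j}\gamma^i\big(v^*(s_i)-q^*(s_i,a_i)\big)<2\epsilon.$$

Its size is the expected number of nearly optimal action sequences in a trajectory tree. It depends on $q^*$, so the algorithm has no direct access to it.

**Corollary 13.** *Suppose $\|\hat v-v^*\|_\infty\le\epsilon$ and $\hat v+3\epsilon\mathbf 1=Mx^\dagger$ with $x^\dagger\in\mathcal X$. Suppose that $Mx^\dagger$ violates one-step constraints in at most $K$ states, and that their near-optimal roll-outs have size at most $W$. Then, with the probability and cost stated in Theorem 12,*

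$$\|v-v^*\|_{1,c}\le4\epsilon+\delta.$$

*Proof.* The function $D=Mx^\dagger-v^*$ takes values in $[2\epsilon,4\epsilon]$. Under any policy, the expected slack up to the exit time $\sigma$ of the near-optimal roll-out at $s$ is

$$D(s)+\mathbf E\Big[\sum_{i<\sigma}\gamma^i\big(v^*(s_i)-q^*(s_i,a_i)\big)-\gamma^\sigma D(s_\sigma)\Big].$$

At the exit, either $\gamma^\sigma\le1/2$ or the sum is at least $2\epsilon$. In both cases the bracket is at least $-2\epsilon$, so $x^\dagger$ is $(K,W)$-certified. Since $v\ge v^*$, we have $\|v-v^*\|_{1,c}=c^{\mathsf T}(v-v^*)\le4\epsilon+\delta$. □

The factor $1/(1-\gamma)$ has disappeared from the error. The price is governed by the number of violated constraints and of nearly optimal action sequences, where a full expansion pays for all action sequences.

We next turn from bounds to policies. In a slack tree, the cost of a policy is $v(s)$ minus its return with terminal value $v$, so a cheap policy is a good one.

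Verifying a value can be much easier than attaining it. A tree with one hidden path of cost zero has $f^*=0$, and this bound needs no calls. This is the problem of ties in the analysis of A\*. A small surcharge that leaves the ranking of policies unchanged removes it.

**Corollary 14.** *Let $\mathcal T$ be normalized, with all leaves at depth $t$ and optimal cost $f^*$. Let $\mathcal T^+$ add $\delta\le1/2$ to the cost of every last action. Suppose some test verifies $f^*+\delta-\delta^2$ on $\mathcal T^+$ with $N$ calls. Given $N$, one can execute a policy of expected cost at most $f^*+6\delta$ in $\mathcal T$ using $(t(N+1)/\delta)^{O(\log(t|\mathcal A|/\delta))}$ calls.*

*Proof.* Apply Theorem 5 to $\mathcal T$ with accuracy $\delta^2$ and $L=\lceil\log_2((1+4tN)/\delta^2)\rceil$. Eq. (3.4) implies $\operatorname{cost}(\mu)\le f^*+2\delta^2$.

Let $\beta$ be the probability that $\mu$ halts before a leaf. Its cost in $\mathcal T^+$ is $\operatorname{cost}(\mu)+\delta(1-\beta)$. Path sums in $\mathcal T^+$ are at most 2, so Proposition 7 and Lemma 3, after scaling, give

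$$f^*+\delta-\delta^2\le f^*+2\delta^2+\delta(1-\beta)+2\delta^2.$$

Thus $\beta\le5\delta$. Continuing $\mu$ arbitrarily after it halts gives cost at most $f^*+2\delta^2+5\delta\le f^*+6\delta$. □

## 6. Conclusion

We showed that a bound on a stochastic lookahead tree that can be verified with few samples can also be established without prior knowledge, at quasi-polynomial cost. Logarithmically many nested single-trajectory roll-outs suffice. In an ALP, this lets one match the best choice of expanded constraints while keeping the upper bound property. It also removes the transitional error whenever an inexpensive expansion can.

The results have three limits. We do not know whether the logarithm in the exponent is necessary, and the constants are too large for the algorithms to be used as stated. The comparison with arbitrary tests concerns trees, so it excludes methods that exploit different histories reaching the same state. Finally, Theorem 12 pays for each expanded state, and it does not help when the basis violates exponentially many constraints.
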